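# Close Plurality Elections Have Close Districts on Highly Connected Graphs, for Any Number of Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Districts are often required to be connected, of similar size, and not dominated by one group. Stoica, Chakraborty, Dey and Gummadi formalized this as the Fair Connected Districting problem and proved it NP-complete. We ask what margin of victory can be *guaranteed*. Suppose that a plurality election on a graph of voters has margin of victory $\mu$, and that any voter may join any district. We show that if $k$ is a prime power and the graph is $Ck$-connected, then there are $k$ connected districts, equal in size up to one voter, each with margin at most $\lceil\mu/k\rceil+1$. The constant $C$ is absolute; in particular, it does not depend on the number of alternatives. For arbitrary $k$, an analogous guarantee holds with size tolerance $\varepsilon$ and connectivity $Ck/\varepsilon$. For two districts, the exact connectivity threshold is four, and we give a polynomial time algorithm. In contrast, no connectivity depending only on $k$ lets every district mirror the electorate, or guarantees close districts under plurality with runoff.

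## 1 Introduction

When a population is divided into electoral or school districts, one would like the contest in each district to be as open as the contest in the whole population. Connectedness can prevent this. Seat equally many supporters of three parties around a table, each party in one arc. The election is tied, but however the table is cut into two equal arcs, one of them is won by a landslide.

Stoica et al. (2019) place the voters on a graph, such as a social network, and look for connected districts with small margins of victory. They show that this is computationally hard. Their model also suggests a question of existence: *on which graphs can every close election be divided into close districts?*

The natural attempt is to give each district its share of the supporters of every alternative. We show that the connectivity needed for this is unbounded as the number of alternatives grows. Balancing only the two overall leaders is not enough either, because a third alternative may carry a district. Our approach is to record the winner of a district and the winner's lead together, as one point in the plane. Making this point the same in all districts takes two equations per district, however many alternatives there are, and it forces every lead to be small.

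### 1.1 Contribution

Throughout, any voter may join any district, $k\ge2$ is the number of districts, and $\mu$ is the overall margin of victory. The rule is plurality unless stated otherwise.

- For a prime power $k$, connectivity $O(k)$ guarantees districts of equal size, up to one voter, with margins at most $\lceil\mu/k\rceil+1$. For every $k$, connectivity $O(k/\varepsilon)$ gives an analogous guarantee with size tolerance $\varepsilon$ [Theorem 3].
- Connectivity $k$ is not enough for equal sizes [Theorem 1]. At no fixed connectivity can the bound $\mu/k$ be lowered by a constant fraction of the electorate, whatever the vote shares [Theorem 2].
- For $k=2$, connectivity four suffices, and the districts can be found in deterministic polynomial time [Theorem 5]. Connectivity three does not suffice [Theorem 1].
- For prime powers $k$, connectivity $O(k)$ guarantees margins at most $2\mu/k+3k$ under every positional scoring rule [Theorem 4]. No such result holds for plurality with runoff [Theorem 2].

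We do not obtain exactly equal sizes when $k$ is not a prime power, or an efficient algorithm when $k\ge3$.

### 1.2 Related Work

Boehmer, Koana and Niedermeier (2021) study the parameterized complexity of Fair Connected Districting, and Chuang, Hanguir and Stein (2024) study competitive districts for two parties.

The closest existence results come from graph partitioning. Győri (1976) and Lovász (1977) showed that a $k$-connected graph splits into $k$ connected parts of prescribed sizes; Hajiaghayi et al. (2026) gave a polynomial time algorithm. Two types of vertices can be split evenly between two connected parts of a 3-connected graph (Nagamochi et al. 2002; Soltan, Yannakakis and Zussman 2017). For three types, this is possible in 4-connected graphs that contain $K_4$, but not in all 4-connected graphs (Ishii, Iwata and Nagamochi 2007). Soltan et al. ask about more parts and more types. These results yield close districts only for two districts and at most three alternatives. By Theorem 2(b), balancing every type cannot give a bound independent of the number of alternatives.

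We borrow several methods. Lemma 3 is a version for colourings of Lovász's theorem on arborescence complexes, proved in the manner of Björner, Korte and Lovász (1985). Equalization by equivariant topology follows necklace splitting (Alon 1987) and convex equipartition (Karasev, Hubard and Aronov 2014). Cookson et al. (2026) use it for balanced partitions without connectedness constraints. Our algorithm uses the generic edge weights of Linial, Lovász and Wigderson (1988).

## 2 Preliminaries

### 2.1 Voting Setting

A set $V$ of $n$ voters ranks $m\ge2$ alternatives. For $x\in[0,1]^V$, let $|x|=\sum_v x(v)$, and let $\mathrm{sc}_a(x)$ be the total weight of the voters who rank $a$ first. We identify sets of voters with their indicator vectors.

### 2.2 Margin of Victory

The *margin of victory* is the least number of votes whose replacement can alter the set of winners. The *lead* is the gap between the two highest scores:
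$$\mathrm{lead}(x)=\max_a\min_{b\ne a}\big(\mathrm{sc}_a(x)-\mathrm{sc}_b(x)\big).$$
Under plurality, a nonempty set $S$ has margin $\max\{1,\lceil \mathrm{lead}(S)/2\rceil\}$. We write $\Delta$ for the lead of $V$ and $\mu$ for its margin.

### 2.3 Problem Definition

**Definition 1.** Let $G$ be a graph on $V$. A *districting* is a partition of $V$ into $k$ nonempty sets that induce connected subgraphs. It is *equitable* if every district has $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters. It is *competitive* if every district has lead at most $\lceil\Delta/k\rceil+1$.

Since $\Delta\le2\mu$, we have the following.

**Observation 1.** In a competitive districting, every margin is at most $\lceil\mu/k\rceil+1$. If $\Delta\le k$, every margin is $1$.

So, when voters can move freely, an equitable competitive districting solves Fair Connected Districting for all $s_{min}\le\lfloor n/k\rfloor$, $s_{max}\ge\lceil n/k\rceil$ and $t\ge\lceil\mu/k\rceil+1$.

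### 2.4 Tools

Connectivity of a graph means vertex connectivity. A cell complex is *$j$-connected* if it is nonempty and its homotopy groups vanish up to dimension $j$. Besides textbook graph theory, we use three results.

**Nerve theorem** (Björner 1995, Theorem 10.6). Cover a finite regular cell complex by subcomplexes so that every nonempty intersection of $t$ of them is $(j-t+1)$-connected. Then the complex is $j$-connected if and only if the nerve of the cover is.

**Volovikov's theorem** (1996). Let $p$ be prime. Let $(\mathbb Z/p)^e$ act simplicially on a finite $(D-1)$-connected complex $K$, and linearly on $\mathbb R^D$ with no nonzero fixed vector. Then every continuous equivariant map $K\to\mathbb R^D$ has a zero.

**Dense minors** (Nguyen 2022, Theorem 3.1). There is a constant $C_0$ such that, for $0<\eta<1/3$ and $t\ge2$, every graph of average degree at least $C_0t\sqrt{\log(1/\eta)}$ has a minor with $t$ vertices and at least $(1-\eta)\binom t2$ edges.

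## 3 Results: Impossibility

In this section, the constants in $\Omega(n)$ may depend on $k$ and on the connectivity.

**Theorem 1.** *In each of the following settings, there are arbitrarily large elections with $\Delta\le k$ in which every equitable districting has a district of margin $\Omega(n)$:*

*(a) any $k\ge2$, two alternatives, and a $k$-connected graph;*

*(b) $k=2$, three alternatives, and a 3-connected graph.*

*Proof.* (a) Let $\ell$ be a multiple of $k$. Attach $k+1$ paths to a centre. Each path consists of $\ell$ voters for $a$ followed by $\ell$ voters for $b$. Add $k-1$ hubs adjacent to all other vertices, and let the centre and the hubs vote for $a$. The graph is $k$-connected, $\Delta=k$, and $n/k=2\ell+2\ell/k+1$.

Some district has no hub. It consists of the centre and initial segments of the paths, of total length $2\ell+2\ell/k$. On a segment of length $s$, the surplus of $a$ over $b$ is the distance from $s$ to $2\ell\mathbb Z$. This distance is subadditive, so the district has lead at least $2\ell/k$.

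(b) Take a wheel whose rim consists of three arcs of $\ell$ voters, voting for $a$, $b$ and $c$ respectively. The hub votes for $a$. The district without the hub is an arc, so only two rim edges join different districts. Hence one of the three original arcs lies in a single district. That district has at most $3\ell/2+1$ voters, so its lead is at least $\ell/2-1$. ∎

We next show three limitations that hold at every connectivity. In *plurality with runoff*, the two alternatives with the most first places meet in a majority vote.

**Theorem 2.** *Fix $k,\kappa\ge2$ and $\varepsilon>0$. Each of the following occurs on arbitrarily large $\kappa$-connected graphs.*

*(a) The vote shares are within $\varepsilon$ of any prescribed rational shares, and every district of every equitable districting has lead at least $\Delta/k-\varepsilon n$.*

*(b) In every equitable districting, some alternative with $\Omega(n)$ supporters has all of them in one district.*

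*(c) Under plurality with runoff, the election has margin $1$, but every equitable districting has a district of margin $\Omega(n)$.*

*Proof.* We may assume that $\kappa$ is even. Put $J=\binom{k\kappa}{\kappa}>k$. Let $\eta>0$ be small, and choose $h\ge1$ with $(1-1/J)^h\le\eta$.

We build a tree of depth $h$ whose nodes are $\kappa$-cliques, starting from one such clique. For each node $S$ of depth less than $h$, add a new clique of $k\kappa$ voters, all joined to all of $S$. Its $J$ subsets of size $\kappa$ are the children of $S$. The voters created so far form the *frame*, which has even size.

For each node of depth $h$, add a *block* of $\ell$ voters, each adjacent to exactly the voters of that node. The blocks below the $j$th child of the root form *group* $j$. The graph is $\kappa$-connected, since each added voter has at least $\kappa$ earlier neighbours. Take $\ell$ so large that the frame has at most $\eta n$ voters and $n/J<\lfloor n/k\rfloor$.

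Fix an equitable districting, and call a node *pure* if it lies in one district. By pigeonhole, every node of depth less than $h$ has a pure child. A node of positive depth separates the at most $n/J$ voters added below it from the rest of the graph. No district fits among these voters, so if the node is pure, they all belong to its district. Therefore at most an $\eta$ fraction of the nodes of depth $h$ are impure, and we obtain:

> (∗) Some group lies in a single district, and every district consists of whole blocks and at most $2\eta n$ other voters.

(a) Give every block the prescribed shares, and let $\theta$ be the gap between the two largest shares. Then $\Delta\le\theta n+\eta n$. By (∗), every district has lead at least $\theta n/k-4\eta n-1$. Take $\eta=\varepsilon/6$.

(b) Let each group vote for its own alternative, and the frame for one further alternative. Apply (∗).

(c) The alternatives are $a,b,c_1,\dots,c_J$. Fill the blocks of group $j$ with copies of the following profile:
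$$3J+4\text{ votes }a\succ b\succ\cdots,\qquad 4\text{ votes }b\succ a\succ\cdots,\qquad 3J\text{ votes }c_j\succ b\succ a\succ\cdots.$$
Split the frame equally between the first two kinds of vote. Overall, $a$ and $b$ reach the runoff and tie, so the margin is $1$.

Let $u$ be the number of copies in a group, and consider a district containing a whole group $j$. Up to $O(\eta n)$ voters, it consists of $Ju/k\ge u$ copies. Up to the same error, in this district:

- $a$ has at least $4u$ more first places than any other alternative;
- $c_j$ has at least $Ju$ more first places than $b$;
- $a$ beats every $c_i$ in a majority vote by at least $8u$.

Since $J$ does not depend on $\eta$, we can choose $\eta$ so that all errors are below $u$. After fewer than $u$ changed votes, $a$ still meets some $c_i$ in the runoff and wins. So the margin is at least $u=\Omega(n)$. ∎

## 4 Results: Existence of Close Districts

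**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every plurality election on a graph $G$ and every $k\ge2$.*

*(a) If $k$ is a prime power and $G$ is $Ck$-connected, then there is an equitable competitive districting. For such $k$, it also suffices that $G$ is $(3k-2)$-connected and has a $K_{4k-3}$ minor.*

*(b) If $0<\varepsilon\le1$ and $G$ is $Ck/\varepsilon$-connected, then there are a districting $V_1,\dots,V_k$ and numbers $\alpha_i\in[(1-\varepsilon)/k,(1+\varepsilon)/k]$ with*
$$\big||V_i|-\alpha_in\big|<1\qquad\text{and}\qquad\mathrm{lead}(V_i)\le\lceil\alpha_i\Delta\rceil+1.$$

### 4.1 Recording an Election in the Plane

Choose distinct unit vectors $u_a\in\mathbb R^2$, one for each alternative, and define
$$\beta(x)=\sum_a\max\Big\{0,\ \min_{b\ne a}\big(\mathrm{sc}_a(x)-\mathrm{sc}_b(x)\big)\Big\}\,u_a .$$
This map is continuous. It equals $\mathrm{lead}(x)\,u_a$ if $a$ is the unique winner, and $0$ if there is a tie. The next lemma is a quantitative form of the consistency property of scoring rules (Young 1975).

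**Lemma 1.** *If $x_1,\dots,x_q\in[0,1]^V$ sum to $s\mathbf 1$ and have the same image under $\beta$, then each has lead at most $s\Delta/q$.*

*Proof.* This is clear if the image is $0$. Otherwise, write it as $\delta u_a$ with $\delta>0$. Then $\mathrm{sc}_a(x_i)-\mathrm{sc}_b(x_i)\ge\delta$ for all $i$ and all $b\ne a$. Summing over $i$ gives $s\Delta\ge q\delta$. ∎

**Lemma 2.** *If $x_1,\dots,x_k\in[0,1]^V$ sum to $\mathbf 1$, then there is a partition $V_1,\dots,V_k$ of $V$ such that $x_i$ is positive on $V_i$, $\big||V_i|-|x_i|\big|<1$, and $\mathrm{lead}(V_i)\le\lceil\mathrm{lead}(x_i)\rceil+1$.*

*Proof.* We use the network from Theorem 4 of Stoica et al. Send one unit from a source to each voter $v$. If $v$ votes for $a$, send $x_i(v)$ on to a node $(a,i)$. Send $\mathrm{sc}_a(x_i)$ from $(a,i)$ to a node $i$, and $|x_i|$ from $i$ to the sink. By flow integrality, there is an integer flow that rounds each of these values up or down. It defines the partition. Each score changes by less than $1$, so each lead grows by less than $2$. The new leads are integers, which gives the bound. ∎

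We therefore seek a fractional partition that equalizes size and $\beta$, and all of whose roundings are connected.

### 4.2 Rooted Colourings

Let $\Gamma$ be a finite set of colours. Let $P$ be the polytope of tuples $x=(x_i)_{i\in\Gamma}$ with $x_i\in[0,1]^V$ and $\sum_i x_i=\mathbf 1$. It is a product of simplices, and its vertices are the colourings $V\to\Gamma$. A face assigns a nonempty list of colours to each voter, and its vertices are all choices from these lists. A voter is *split* in a face if her list has more than one colour. A face of dimension $r$ has at most $r$ split voters.

Let $\rho:R\to\Gamma$ colour a nonempty set $R\subseteq V$. A colouring is *$\rho$-rooted* if it extends $\rho$ and every voter has a monochromatic path to $R$. Let $Y(\rho)$ be the union of the faces of $P$ whose vertices are all $\rho$-rooted.

**Lemma 3.** *If the graph $G$ is $\kappa$-connected, with $\kappa\ge2$, then the complex $Y(\rho)$ is $(\kappa-2)$-connected.*

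*Proof.* We use induction on $|V\setminus R|$. If $R=V$, then $Y(\rho)$ is a point. Otherwise, let $B$ be the set of voters outside $R$ with a neighbour in $R$. For $v\in B$, let $L(v)$ be the set of colours of these neighbours. For $i\in L(v)$, let $Y_{v,i}$ be the subcomplex of $Y(\rho)$ in which $v$ has list $\{i\}$.

Two of these subcomplexes with the same $v$ are disjoint. An intersection with distinct voters $v$ equals $Y(\rho')$ for the corresponding extension $\rho'$ of $\rho$, and is $(\kappa-2)$-connected by induction. Thus their nerve is the join of the nonempty discrete sets $L(v)$, which is $(|B|-2)$-connected.

We claim that a face of $Y(\rho)$ lies in some $Y_{v,i}$ whenever it has an unsplit voter $w\notin R$. Let $i$ be the colour of $w$, and take a vertex of the face that avoids colour $i$ wherever possible. In this colouring, follow a path of colour $i$ from $w$ until it first meets $R$. The preceding voter $v$ has list $\{i\}$, and $i\in L(v)$. This proves the claim.

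Suppose that $|B|\ge\kappa$. By the claim, the union of the $Y_{v,i}$ contains the $(\kappa-1)$-skeleton of $Y(\rho)$. This union is $(\kappa-2)$-connected by the nerve theorem, and hence so is $Y(\rho)$.

Suppose that $|B|<\kappa$. Then $B$ is not a separator, so $V=R\cup B$. Let $Q$ be the face of $Y(\rho)$ with lists $L(v)$ on $B$. Consider any face of $Y(\rho)$ in which all of $B$ is split. For each colour $i$ in the list of $v\in B$, the face has a vertex in which $v$ is the only voter of $B$ with colour $i$. Hence $i\in L(v)$, and the face lies in $Q$. So $Q$ and the $Y_{v,i}$ cover $Y(\rho)$. Moreover, $Q$ meets every nonempty intersection of the $Y_{v,i}$ in a nonempty face. The nerve of this cover is a cone, and the nerve theorem applies again. ∎

### 4.3 Equalizing over Connected Districts

We need a known bound (see Aharoni and Haxell 2000; Meshulam 2001), and include its short proof.

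**Lemma 4.** *Let $j\ge-1$. If a graph has maximum degree at most $b$ and more than $2(j+1)b$ vertices, then its complex of independent sets is $j$-connected.*

*Proof.* The case $j=-1$ is trivial. For $j\ge0$, cover the complex by the subcomplexes obtained by deleting the neighbours of one vertex. Each is a cone. An intersection of $t$ of them, with $2\le t\le j+2$, has more than $(2j+2-t)b\ge2(j-t+2)b$ vertices. By induction it is $(j-t+1)$-connected, and in particular nonempty. So the nerve contains the $(j+1)$-skeleton of the full simplex, and the nerve theorem applies. ∎

Now let $\Gamma=(\mathbb Z/p)^e$ have $q$ elements, where $p$ is prime, and fix a nonzero $g\in\Gamma$. The group acts on $P$ by translating colours. Write $x^\gamma=(x_{i+\gamma})_{i\in\Gamma}$.

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Let $1\le d\le5$ and $r=d(q-1)$. Suppose that $G$ is $C_1q$-connected, or is $(r+1)$-connected with a $K_{r+q}$ minor. Then for every continuous $F:P\to\mathbb R^d$ there is $x\in P$ such that:*

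*(i) $F(x^\gamma)$ is the same for all $\gamma\in\Gamma$;*

*(ii) $x$ lies in a face of dimension at most $r$, and in every vertex of this face, each colour class $i$ is nonempty, connected and adjacent to class $i+g$.*

*Proof.* We take $C_1\ge5$, so $G$ is $(r+1)$-connected in both cases. Put $D=r+q-1=(d+1)(q-1)$.

*Step 1: a complex of partial colourings.* Let $H$ be a minor of $G$, with branch sets $B_w$. Two distinct pairs $(w,i),(w',i')\in V(H)\times\Gamma$ *conflict* if $w=w'$, or if $w,w'$ are nonadjacent and $i-i'\in\{0,g,-g\}$. The conflict-free sets form a simplicial complex on which $\Gamma$ acts. We choose $H$ to make this complex $(D-1)$-connected.

If $G$ has a $K_{r+q}$ minor, take that minor. The complex is then a join of $D+1$ nonempty discrete sets, as required.

Otherwise, apply the dense minor theorem with $t=96q$ and $\eta=1/192$; this determines $C_1$. A vertex of that minor has fewer than $q/2$ non-neighbours on average. So we can keep $48q$ vertices that have at most $q$ non-neighbours each, and these form $H$. The conflict graph has maximum degree at most $4q$, and has $48q^2>2D\cdot4q$ vertices. Lemma 4 applies.

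Let $K$ be the $D$-skeleton of the complex. It is still $(D-1)$-connected.

*Step 2: completing the colourings.* For a point $z\in K$, let $\lambda_i(z)$ be the sum of its barycentric coordinates on pairs of colour $i$. Put
$$M=\{z\in K:\lambda_i(z)=1/q\text{ for all }i\}.$$
This is a polytopal complex. It has one cell, of dimension $|\sigma|-q\le r$, for each face $\sigma$ of $K$ that uses all colours. The group permutes these cells freely, because $(w,i)$ conflicts with its translates.

For such a face $\sigma$, let $\rho_\sigma$ give colour $i$ to $B_w$ whenever $(w,i)\in\sigma$. Each class $i$ of $\rho_\sigma$ is nonempty, connected and adjacent to class $i+g$. Every $\rho_\sigma$-rooted colouring inherits these properties. In particular, if $\tau\subseteq\sigma$ also uses all colours, then $Y(\rho_\sigma)\subseteq Y(\rho_\tau)$. Let $Y_\sigma$ be the $r$-skeleton of $Y(\rho_\sigma)$. It is $(r-1)$-connected by Lemma 3.

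We construct a continuous equivariant map $f:M\to P$ on the barycentric subdivision of $M$, by induction on dimension. We require the simplex of each chain $\sigma_0\subset\dots\subset\sigma_j$ to map into $Y_{\sigma_0}$. Its boundary already maps there, by the inclusions above. Since $j\le r$, the map extends over the simplex. We make this choice for one simplex in each orbit and translate it to the others.

*Step 3: finding a zero.* Let $W\subset\mathbb R^\Gamma$ be the space of vectors with sum zero. Define an equivariant map $T:M\to W^d$ by
$$T(z)_\gamma=F(f(z)^\gamma)-\frac1q\sum_{\gamma'\in\Gamma}F(f(z)^{\gamma'}).$$
Extend $T$ to $K$ by Tietze's theorem, and average over $\Gamma$ to make the extension equivariant. Then
$$z\mapsto\big(\lambda(z)-\mathbf 1/q,\ T(z)\big)$$
is an equivariant map $K\to W^{d+1}$. The target has dimension $D$ and no nonzero fixed vector, so Volovikov's theorem gives a zero $z$. This point lies in $M$, and $x=f(z)$ satisfies (i) and (ii). ∎

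*Proof of Theorem 3.* Take $C=2C_1$.

(a) Apply Lemma 5 with $q=k$, $d=3$ and $F(x)=(|x_0|,\beta(x_0))$. Every $x_i$ has size $n/k$ and, by Lemma 1, lead at most $\Delta/k$. Round $x$ by Lemma 2. The result is a vertex of the face in (ii), so it is an equitable competitive districting.

(b) By Bertrand's postulate, there is a prime $p$ with $k/\varepsilon<p\le2k/\varepsilon$. Put $s=\lfloor p/k\rfloor$. Apply Lemma 5 with $\Gamma=\mathbb Z/p$, $g=1$, $d=5$ and
$$F(x)=\big(|x_0|,\ \beta(x_0+\dots+x_{s-1}),\ \beta(x_0+\dots+x_s)\big).$$
Fix $s'\in\{s,s+1\}$. The $p$ sums of $s'$ cyclically consecutive $x_i$ add up to $s'\mathbf 1$ and have the same image under $\beta$. So each has size $s'n/p$ and, by Lemma 1, lead at most $s'\Delta/p$.

Cut $\mathbb Z/p$ into $k$ intervals of lengths $s_i\in\{s,s+1\}$, and put $\alpha_i=s_i/p$. Then $|\alpha_i-1/k|\le1/p<\varepsilon/k$. Apply Lemma 2 to the $k$ interval sums. The resulting partition has the required sizes and leads. It arises from a vertex of the face in (ii) by merging consecutive colour classes, so its parts are connected. ∎

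### 4.4 Scoring Rules

A *positional scoring rule* awards $1=w_1\ge\dots\ge w_m=0$ points to the positions of each vote.

**Theorem 4.** *Let $k$ be a prime power, and let $G$ satisfy either hypothesis of Theorem 3(a). Under any positional scoring rule, an election with margin $\mu$ has an equitable districting in which every margin is at most $2\mu/k+3k$.*

*Proof.* Define scores, leads, $\Delta$ and $\beta$ using the points of the rule. Lemma 1 is unchanged. As before, Lemma 5 gives $x$ with sizes $n/k$ and leads at most $\Delta/k$. Round it to an equitable districting by the flow in Lemma 2. At most $3(k-1)$ voters are split, and each changes any score difference by at most $1$. So the leads are at most $\Delta/k+3(k-1)$. Also $\Delta\le2\mu$, since replacing a vote changes a score difference by at most $2$.

In a district, let $a$ be a winner and $b$ a best other alternative. While $a$ has at least as many points as $b$, some vote gives $a$ at least as many points as $b$. Replacing that vote by one with $b$ first and $a$ last lowers the difference by at least $1$. Hence the margin is at most $\max\{1,\lceil\mathrm{lead}\rceil\}$, which gives the bound. ∎

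## 5 Results: A Polynomial Time Algorithm for Two Districts

The next theorem matches the lower bound of Theorem 1(b).

**Theorem 5.** *For $k=2$, every plurality election on a 4-connected graph has an equitable competitive districting, and one can be found in deterministic polynomial time.*

Call $h:V\to\mathbb R$ *central* if each of the sets $\{h>0\}$ and $\{h<0\}$ has at most $n/2$ voters. Call it *safe* if both sets are nonempty and connected, and every zero of $h$ has a neighbour in each. Call it *exceptional* if $h$ or $-h$ is zero on $n/2$ voters and negative on the others, and both halves are connected.

A partition $(V_1,V_2)$ *agrees* with $h$ if $V_1\supseteq\{h>0\}$ and $V_2\supseteq\{h<0\}$. If $h$ is safe or exceptional, then every equitable partition that agrees with it is a districting.

**Lemma 6.** *Let $G$ be 4-connected with $n\ge7$. In polynomial time, we can compute at most $n^4$ four-dimensional subspaces of $\mathbb R^V$ with the following property. There is a continuous map $z\mapsto h_z$ into their union, from a simplicial 3-sphere $Z$ with a free simplicial involution $z\mapsto-z$, such that $h_{-z}=-h_z$ and every central $h_z$ is safe or exceptional.*

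*Proof.* *Case 1: $G$ is planar.* By Steinitz's theorem, $G$ is the graph of a convex 3-polytope. Integer coordinates for it can be computed in polynomial time (Ribó Mor, Rote and Schulz 2011). We use one subspace, the affine functions on the polytope, and identify $Z$ with its unit sphere.

A vertex that does not maximize an affine function has a neighbour of larger value, and the maximizers span a face. The same holds for minima. So every $h_z$ that takes both signs is safe.

Suppose instead that $h_z$ is central and, say, nonpositive. It has at least $n/2>3$ zeros, so these are the vertices of a facet, and they induce a cycle $S$. Each vertex of $S$ has at least two neighbours outside $S$. If an outside vertex had two nonconsecutive neighbours on $S$, these three vertices would separate $G$, by planarity. So each outside vertex has at most two neighbours on $S$. Counting edges gives $|S|\le n/2$. Thus $|S|=n/2$. Since $\{h_z<0\}$ is connected, $h_z$ is exceptional.

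*Case 2: $G$ is not planar.* For edge weights $c$, define the Laplacian
$$(\Lambda h)(v)=\sum_{uv\in E(G)}c_{uv}\big(h(v)-h(u)\big).$$
We first find positive weights such that, for all four-element sets $X,X'\subseteq V$, the submatrix of $\Lambda$ with rows $V\setminus X$ and columns $V\setminus X'$ is nonsingular.

For one pair $X,X'$, take four disjoint $X$–$X'$ paths and grow them into a spanning forest with four trees. Each tree has one vertex of $X$ and one of $X'$. Give weight $1$ to the forest and $0$ to all other edges. Suppose that $h$ vanishes on $X'$ and $\Lambda h$ vanishes outside $X$. Since $\Lambda h$ sums to zero on each tree, it vanishes everywhere. So $h$ is constant on each tree, and hence zero. These weights therefore work for this pair.

Let $c^1,\dots,c^N$, with $N\le n^8$, be the weight vectors so obtained for all pairs, and put
$$c(t)=\prod_{j}(t-j)^2\,\mathbf 1+\sum_j\prod_{l\ne j}(t-l)^2\,c^j .$$
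Since $c(j)$ is a positive multiple of $c^j$, each determinant is a nonzero polynomial in $t$, of degree at most $2Nn$. So one of the first $2N^2n+1$ integers above $N$ gives positive weights that work for all pairs. We find it by trial.

Our subspaces are $U_X=\{h:\Lambda h\text{ vanishes outside }X\}$ for $|X|=4$. Each has dimension four. By the choice of weights, its nonzero members have at most three zeros.

By Kuratowski's theorem, $G$ contains a subdivision of a graph $H\in\{K_5,K_{3,3}\}$. Let $Z$ be the deleted join of $H$. Its points are the formal combinations $z=\lambda y\oplus(1-\lambda)y'$, where $y,y'$ lie in disjoint closed cells of $H$. The involution exchanges the two terms. For both choices of $H$, this is a 3-sphere, as in Flores's construction (see Matoušek 2003, Chapter 5).

View $y$ as a point on an edge of $G$, and let $\delta_y\in\mathbb R^V$ be its vector of barycentric coordinates. The supports of $\delta_y$ and $\delta_{y'}$ are disjoint cliques of size at most two. Let $\varphi$ be the unique solution of $\Lambda\varphi=\delta_y-\delta_{y'}$ with sum zero, and put
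$$h_z=\lambda(1-\lambda)\varphi+(2\lambda-1)\mathbf 1 .$$
This map is continuous and satisfies $h_{-z}=-h_z$. Each $h_z$ is a nonzero member of some $U_X$.

Let $h=h_z$ be central. It has at most three zeros and $n\ge7$, so it takes both signs. On any component of $\{h>0\}$, the sum of $\Lambda h$ is positive, so the component meets the support $S$ of $\delta_y$. Since $S$ is a clique, $\{h>0\}$ is connected.

A zero $v$ of $h$ has at least four neighbours, so it has a nonzero neighbour. If it had no positive neighbour, then $(\Lambda h)(v)>0$, and so $v\in S$. But $S$ is a clique containing a positive vertex, a contradiction. The same arguments apply to $-h$. Hence $h$ is safe. ∎

*Proof of Theorem 5.* If $n\le6$, then $G$ is $K_5$, or $K_6$ minus a matching. Every equitable partition is then a districting, and we apply Lemma 2 to $x_1=x_2=\mathbf 1/2$.

Let $n\ge7$, and take $h_z$ from Lemma 6. For $\tau>0$, let $x^\tau_z(v)$ be $\frac12+h_z(v)/\tau$, truncated to $[0,1]$. Then $x^\tau_{-z}=\mathbf 1-x^\tau_z$. By Volovikov's theorem for $\mathbb Z/2$, the map
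$$z\mapsto\big(|x^\tau_z|-|x^\tau_{-z}|,\ \beta(x^\tau_z)-\beta(x^\tau_{-z})\big)\in\mathbb R^3$$
has a zero $z_\tau$. Let $\tau\to0$ along a sequence on which $z_\tau\to z$ and $x^\tau_{z_\tau}\to x$. Then $|x|=n/2$ and $\beta(x)=\beta(\mathbf 1-x)$. Moreover, $x=1$ where $h_z>0$, and $x=0$ where $h_z<0$. So $h_z$ is central, and hence safe or exceptional. Lemmas 1 and 2 turn $(x,\mathbf 1-x)$ into an equitable competitive districting that agrees with $h_z$.

To find one, list the sign patterns of each subspace from Lemma 6. These correspond to the cells of an arrangement of $n$ hyperplanes in $\mathbb R^4$, so this takes polynomial time. An exceptional pattern determines one equitable partition, which we test.

For a safe pattern, try every choice of winner, runner-up and their scores in both districts that respects the bound on the leads. Such a choice confines the number of zeros voting for each alternative that join $V_1$ to an interval of integers. Equitability constrains only the sum of these numbers, so we can test each choice directly. By the existence argument, some pattern and choice succeed. ∎

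## 6 Conclusion and Future Directions

We showed that on a sufficiently connected graph, a close plurality election can be divided into close districts, and that the connectivity needed does not depend on the number of alternatives. For equitable districts, the threshold is $\Theta(k)$ when $k$ is a prime power, and exactly four when $k=2$.

Three questions remain open. (i) Can the size tolerance be removed when $k$ is not a prime power? The first case is $k=6$. (ii) What is the exact threshold for prime powers $k\ge3$? Our lower bound is $k+1$, and our constant $C$ is large. (iii) Can the districts of Theorem 3 be found in polynomial time for $k\ge3$?
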